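# Classification of the Locally Convergent Smooth Rank-One Secant Updates for Generalized Equations in Four or More Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quasi-Newton methods for constrained generalized equations from $\mathbb R^n$ to $\mathbb R^m$, with $n\ge4$ and $m\ge2$. The matrix is corrected by a rank-one secant formula that depends smoothly on the current matrix and the last secant pair, and does not change when that pair is rescaled. We determine all such formulas that are locally convergent for every strongly regular problem whose Jacobian at the solution lies in a given connected open set. Up to terms of second order in the secant residual, they are exactly those generated by a single quadratic form on $\mathbb R^n\times\mathbb R^m$. Hence, in this class, local convergence, bounded deterioration of a suitable error measure and local superlinear convergence are equivalent. Suppose further that $m=n$, that the formula must work at all Jacobians of positive determinant, and that it is unaffected by multiplying the problem by a positive constant. Then only Broyden's good and bad updates remain, up to a fixed weight and second-order terms.

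## 1 Introduction

The subject of this paper is the *constrained generalized equation*

$$x\in C,\qquad 0\in f(x)+F(x). \tag{1}$$

Here $f:\Omega\to\mathbb R^m$ is continuously differentiable on an open set $\Omega\subset\mathbb R^n$, the set $C\subset\Omega$ is closed and convex, and $F:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed graph. The unconstrained model goes back to Robinson [19] and Josephy [17]. It covers nonlinear systems, variational inequalities and optimality conditions. Newton's method for (1) was analysed in [9].

A quasi-Newton method for (1) solves the subproblems

$$0\in f(x_k)+B_k(y-x_k)+F(y), \tag{2}$$

and corrects $B_k$ using values of $f$. Aragón Artacho et al. [3] proved local convergence in the unconstrained case under metric regularity and bounded deterioration of the matrices. They also obtained superlinear convergence for Broyden's update. Andreani, Carvalho, Secchin and Silva [2] extended these results to (1), with inexact projections and inexact subproblems. Nonsmooth variants appear in [1, 8]. The authors of [2] close by asking whether bounded deterioration can be weakened, and whether updates other than Broyden's are available.

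We answer both questions for smooth rank-one secant updates, that is, for the formulas

$$B_+=B+(z-Bs)\,c^T,\qquad c=c(B,s,z),\qquad c^Ts=1, \tag{3}$$

where $s$ is the step and $z$ is the increment of $f$. Broyden [5] introduced this class in 1965. His "good" and "bad" methods take $c$ parallel to $s$ and to $B^Tz$, respectively; see [14] for their history. Sufficient conditions for local convergence were given by Broyden, Dennis and Moré [6], and later by the theory of least-change updates [11, 18]. To our knowledge, no converse has been published. Finite termination does not separate the formulas, since every one of them solves a nonsingular linear system in at most $2n$ exact steps, provided it stays well defined [13].

To describe the answer, let $Q$ be a symmetric bilinear form on $\mathbb R^n\times\mathbb R^m$ that is positive definite on the graphs of the matrices under consideration. It defines the following update:

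> *Keep the vectors of the graph of $B$ that are $Q$-orthogonal to $(s,z)$, and adjoin $(s,z)$.*

The forms $\|s\|^2$ and $\|z\|^2$ give Broyden's two methods. Let $n\ge4$ and $m\ge2$, and let (3) be smooth and invariant under rescaling of $(s,z)$. We prove that (3) is locally convergent for all strongly regular problems with Jacobian in a connected open set if and only if it agrees with one of these updates to first order in $z-Bs$. In that case the convergence is superlinear, and bounded deterioration holds after a linear fractional change of the matrix variable. Otherwise there is a single strongly regular problem, with linear $f$, on which the method breaks down from data arbitrarily close to the solution and its Jacobian.

Most of the work concerns necessity. The multifunction $F$ can force any sequence of step directions, so convergence requires stability of the matrices under all such sequences. An extremal norm as in [20] and Blaschke's characterization of ellipsoids then attach an inner product to each matrix $B$. Next, we move the steps slowly around closed loops, a device familiar from geometric control. This produces a drift of the matrices unless the inner products at different $B$ are compatible. Finally, an argument in the spirit of Jordan and von Neumann [16] assembles them into one quadratic form. The result is similar in flavour to Csiszár's axiomatic derivation of projection rules [7], but here the hypothesis is convergence itself.

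Section 2 collects the tools. Section 3 states the classification and proves sufficiency, and Section 4 proves necessity. Section 5 obtains the same classification for inexact steps on linear systems. Section 6 singles out Broyden's two updates and gives examples, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B_\rho[x]$ for a closed ball and $d(x,D)$ for the distance to a set. Smooth means $C^\infty$.

**Definition 2.1.** *Let $0\in G(x_*)$. The multifunction $G$ is, at $x_*$ for $0$,*

- *metrically regular if $d(x,G^{-1}(y))\le\lambda\, d(y,G(x))$ for some $\lambda>0$ and all $(x,y)$ near $(x_*,0)$;*
- *strongly metrically subregular if $\|x-x_*\|\le\lambda\, d(0,G(x))$ for some $\lambda>0$ and all $x$ near $x_*$;*
- *strongly regular if $G^{-1}$ has a single-valued Lipschitz localization around $(0,x_*)$.*

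The third property implies the other two [12]. We use the following contraction principle [12, Theorem 5E.2].

**Theorem 2.2.** *Let $\Phi:\mathbb R^n\rightrightarrows\mathbb R^n$, $D=\mathbb B_\rho[\bar x]$ and $\mu\in(0,1)$. Suppose that $\operatorname{gph}\Phi\cap(D\times D)$ is closed, that $d(\bar x,\Phi(\bar x))<\rho(1-\mu)$, and that $d(y,\Phi(q))\le\mu\|p-q\|$ for all $p,q\in D$ and $y\in\Phi(p)\cap D$. Then $\Phi$ has a fixed point in $D$.*

The feasible inexact projection of [9, 2] is

$$P_C(y,x,\theta):=\{w\in C\mid\langle y-w,u-w\rangle\le\theta\|y-x\|^2\ \text{ for all }u\in C\}.$$

For $w\in P_C(y,x,\theta)$ and $x_*\in C$, expanding $\|(y-w)-(x_*-w)\|^2$ gives

$$\|w-x_*\|\le\|y-x_*\|+\sqrt{2\theta}\,\|y-x\|. \tag{4}$$

We also need Blaschke's characterization of ellipsoids, in the form given by James [15].

**Theorem 2.3.** *If a real normed space has dimension at least three, and each of its one-dimensional subspaces is the kernel of a linear projection of norm one, then its norm comes from an inner product.*

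From now on, $\mathcal U\subset\mathbb R^{m\times n}$ is a nonempty connected open set.

**Definition 2.4.** *A* smooth rank-one update *on $\mathcal U$ is a map*

$$U(B,s,z)=B+(z-Bs)\,c(B,s,z)^T,$$

*where $c$ is smooth on an open set containing $\{(B,s,Bs)\mid B\in\mathcal U,\ s\ne0\}$, and*

$$c(B,s,z)^Ts=1,\qquad c(B,ts,tz)=c(B,s,z)/t\quad(t\neq0).$$

*Its* principal part *is $c_0(B,s):=c(B,s,Bs)$.*

For a symmetric matrix $Q$ of order $n+m$, put

$$G_B:=\begin{pmatrix}I\\B\end{pmatrix},\qquad M_Q(B):=G_B^TQG_B=Q_{11}+Q_{12}B+B^TQ_{12}^T+B^TQ_{22}B.$$

If $M_Q$ is positive definite on $\mathcal U$, the update described in the introduction is

$$U_Q(B,s,z):=B+\frac{(z-Bs)\,p^T}{p^Ts},\qquad p:=G_B^TQ\begin{pmatrix}s\\z\end{pmatrix}. \tag{5}$$

For $Q=I$, the corresponding operation on subspaces is known in subspace tracking [4].

**Definition 2.5.** *Let $A\in\mathcal U$. An $A$-chain is a finite sequence $B_0,\dots,B_N$ with $B_{k+1}=U(B_k,u_k,Au_k)$ for some nonzero vectors $u_k$. The update is* stable *at $A$ if, for every $r>0$, all $A$-chains starting sufficiently close to $A$ stay within distance $r$ of $A$.*

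**Remark 2.6.** By compactness of the unit sphere, there is $K_0$ such that, for $B$ near $A$ and all $u\ne0$, the matrix $U(B,u,Au)$ is defined and lies within $K_0\|B-A\|$ of $A$. Suppose $U$ is not stable at $A$. Then, for every small $r>0$, there are $A$-chains starting arbitrarily close to $A$ with

$$\|B_k-A\|<r\quad(k<N),\qquad r\le\|B_N-A\|\le K_0r. \tag{6}$$

The same holds in any matrix norm, with a different $K_0$.

## 3 The quasi-Newton method and its local convergence analysis

We use the first algorithm of [2], selecting a nearest solution of each subproblem.

---

**Algorithm 1:** Quasi-Newton method with update $U$

**Step 0.** Take $x_0\in C$, $B_0$, and $\theta_k\ge0$ with $\hat\theta:=\sup\theta_k<1/2$ and $\theta_k\to0$. Set $k\leftarrow0$.

**Step 1.** Stop if $x_k$ solves (1). Otherwise let $y_k$ be a solution of (2) nearest to $x_k$.

**Step 2.** Put $x_{k+1}=y_k$ if $y_k\in C$. Otherwise choose $x_{k+1}\in P_C(y_k,x_k,\theta_k)$.

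**Step 3.** Put $s_k=y_k-x_k$, $z_k=f(y_k)-f(x_k)$ and $B_{k+1}=U(B_k,s_k,z_k)$. Increase $k$ and return to Step 1.

---

The algorithm is *locally convergent* at a solution $x_*$ if the following holds for all $(x_0,B_0)$ near $(x_*,f'(x_*))$ with $x_0\in C$: every step can be carried out, and every run stops at $x_*$ or converges to it.

Our main result is the following.

**Theorem 3.1.** *Let $n\ge4$, $m\ge2$, and let $U$ be a smooth rank-one update on $\mathcal U$. The following statements are equivalent.*

*(i) Algorithm 1 is locally convergent at $0$ for every problem (1) in which $C=\mathbb R^n$, $f(x)=Ax$ with $A\in\mathcal U$, and $f+F$ is strongly regular at $0$ for $0$.*

*(ii) $U$ is stable at every $A\in\mathcal U$.*

*(iii) There is a symmetric matrix $Q$ such that $M_Q(B)$ is positive definite and*

$$c_0(B,s)=\frac{M_Q(B)s}{s^TM_Q(B)s}\qquad\text{for all }B\in\mathcal U,\ s\ne0. \tag{7}$$

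*(iv) For every $A\in\mathcal U$ there are $K,\epsilon>0$ and a function $\psi$, with $K^{-1}\|B-A\|\le\psi(B)\le K\|B-A\|$ near $A$, such that*

$$\psi(U(B,s,z))\le\psi(B)+K\frac{\|z-As\|}{\|s\|}$$

*whenever $s\neq0$, $\|B-A\|\le\epsilon$ and $\|z-As\|\le\epsilon\|s\|$.*

*(v) Algorithm 1 is locally convergent, and its infinite runs converge Q-superlinearly, at every solution $x_*$ of every problem (1) such that $f'(x_*)\in\mathcal U$, $f'$ is Lipschitz near $x_*$, and $f+F$ is metrically regular and strongly metrically subregular at $x_*$ for $0$.*

*The matrix $Q$ is unique up to a positive factor.*

Condition (7) says that $U-U_Q=O(\|z-Bs\|^2/\|s\|^2)$, locally uniformly in $B$. In this section we show that it implies (iv) and (v), in all dimensions. We find coordinates in which $U$ is a small perturbation of Broyden's good update, and then argue as in [6].

**Proposition 3.2.** *If (iii) holds, then (iv) holds in the stronger form*

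$$\psi(U(B,s,z))\le\psi(B)-\frac{\|(B-A)s\|^2}{K\|s\|^2}+K\frac{\|z-As\|}{\|s\|}. \tag{8}$$

*Proof.* Put $M=M_Q(A)$ and $J=M^{-1}(Q_{12}+A^TQ_{22})$. For $B=A+E$ near $A$, define

$$W:=M^{1/2}(I+JE),\qquad Z(B):=EW^{-1},\qquad\psi(B):=\|Z(B)\|_F.$$

Then $\psi(B)$ is comparable to $\|E\|$. The linear bijection

$$(h,y)\mapsto\big(M^{1/2}(h+J(y-Ah)),\ y-Ah\big)$$

sends $(h,Bh)$ to $(Wh,Eh)$, so it maps the graph of $B$ onto that of $Z(B)$.

Let $(\sigma,\nu)$ be the image of $(s,z)$, so that $\nu=z-As$. Rescale the pair so that $\|\sigma\|=1$. For small $\epsilon$, the norm $\|s\|$ is then bounded above and away from zero. Write $Z=Z(B)$ and $Z_+=Z(U(B,s,z))$. Since $Es=ZWs=Z\big(\sigma+M^{1/2}J(Es-\nu)\big)$, for small $\epsilon$ we have

$$\|Es\|\le2\|Z\sigma\|+\|\nu\|. \tag{9}$$

The identity $G_A^TQG_B=M(I+JE)$ gives

$$M_Q(B)s=G_B^TQG_As+O(\|Es\|)=W^TM^{1/2}s+O(\|Es\|).$$

Also, $c:=c(B,s,z)=c_0(B,s)+O(\|Es\|+\|\nu\|)$ and $M^{1/2}s=\sigma+O(\|\nu\|)$. By (7) and (9), $W^{-T}c$ is therefore a nonzero multiple of a vector $\sigma+\zeta$ with

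$$\zeta\perp\sigma,\qquad\|\zeta\|=O(\|Z\sigma\|+\|\nu\|).$$

The graph of $U(B,s,z)$ contains $(s,z)$ and all $(h,Bh)$ with $c^Th=0$. Hence $Z_+\sigma=\nu$, and $Z_+=Z$ on $(\sigma+\zeta)^\perp$. This means that

$$Z_+=Z(I-\sigma\sigma^T)+\nu\sigma^T+(\nu-Z\sigma)\zeta^T.$$

Consequently, for a constant $K_1$,

$$\|Z_+\|_F\le\big(\|Z\|_F^2-\|Z\sigma\|^2\big)^{1/2}+\|\nu\|+K_1\big(\|Z\sigma\|^2+\|\nu\|^2\big).$$

Decrease $\epsilon$ so that $\|Z\|_F\le1/(2K_1+2)$ and $K_1\|\nu\|\le1$. The square root is then at most $\|Z\|_F-(K_1+1)\|Z\sigma\|^2$, so

$$\|Z_+\|_F\le\|Z\|_F-\|Z\sigma\|^2+2\|\nu\|.$$

By (9), $\|Z\sigma\|^2\ge\|Es\|^2/8-\|\nu\|^2/4$, and (8) follows. $\square$

**Proposition 3.3.** *Statement (iii) implies (v).*

*Proof.* Let $A=f'(x_*)$ and $\Delta_k=\|x_k-x_*\|$. Let $L$ be a Lipschitz constant of $f'$, and let $\lambda$ serve for both regularity properties. Choose $\tau\in(0,1/2)$ with

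$$\gamma:=\tau+(1+\tau)\sqrt{2\hat\theta}<1.$$

Consider one iteration, with $(x_k,B_k)$ near $(x_*,A)$ and $x_k\ne x_*$. By strong subregularity, $x_k$ is not a solution. The function

$$g(y):=f(y)-f(x_k)-B_k(y-x_k)$$

vanishes at $x_k$. On $\mathbb B_{3\Delta_k}[x_*]$ it has Lipschitz constant $\beta=\|B_k-A\|+3L\Delta_k$. Take the neighborhood of $(x_*,A)$ so small that $2\lambda\beta\le\tau$, and that this ball and its image under $g$ lie where the regularity estimates hold.

Near $x_*$, the solutions of (2) are the fixed points of $\Phi=(f+F)^{-1}\circ g$. By metric regularity, Theorem 2.2 applies with $\bar x=x_*$, $\rho=\Delta_k$ and $\mu=1/4$. So (2) has a solution in $\mathbb B_{\Delta_k}[x_*]$. Its solution set is closed, hence $y_k$ exists and $\|s_k\|\le2\Delta_k$. Since $g(y_k)\in(f+F)(y_k)$, strong subregularity gives

$$\|y_k-x_*\|\le\lambda\|z_k-B_ks_k\|\le\tau\Delta_k. \tag{10}$$

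In particular $s_k\ne0$ and $\|z_k-As_k\|\le L\Delta_k\|s_k\|$. Inequality (4) yields $\Delta_{k+1}\le\gamma\Delta_k$.

As long as the iterates remain in this neighborhood, (8) gives

$$\psi(B_{k+1})+\frac1K\sum_{j\le k}\frac{\|(B_j-A)s_j\|^2}{\|s_j\|^2}\le\psi(B_0)+\frac{KL\Delta_0}{1-\gamma}.$$

If $\Delta_0$ and $\|B_0-A\|$ are small, induction shows that they never leave it. For an infinite run the series converges, so $\|z_k-B_ks_k\|/\|s_k\|\to0$. By (4) and (10),

$$\frac{\Delta_{k+1}}{\Delta_k}\le2\lambda\frac{\|z_k-B_ks_k\|}{\|s_k\|}+2\sqrt{2\theta_k}\longrightarrow0.\qquad\square$$

## 4 Necessary conditions for local convergence

### 4.1 Convergence forces stability

**Proposition 4.1.** *Suppose $U$ is not stable at $A\in\mathcal U$, and let $f(x)=Ax$ and $C=\mathbb R^n$. There is a closed-graph multifunction $F$ such that $(f+F)^{-1}$ is a Lipschitz function on $\mathbb R^m$ vanishing at $0$, with the following property. For a sequence of initial data converging to $(0,A)$, Algorithm 1 meets finitely many uniquely solvable subproblems and then one that has no solution.*

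*Proof.* Take chains $(B^j_k)_{k\le N_j}$ satisfying (6), with directions $u_k^j$ and with $B_0^j\to A$. Put $E_k^j=B_k^j-A$. Steps with $E_k^ju_k^j=0$ do not change the matrix, and we delete them. After passing to a subsequence, $E^j_{N_j}\to\bar E\ne0$.

Avoiding countably many proper subspaces, choose a unit vector $w$ such that $\bar E^Tw\ne0$ and $w^TE_k^ju_k^j\ne0$ for all $j$ and $k<N_j$. Put $a_k^j=(E_k^j)^Tw$, and change the signs of the directions so that $\langle a_k^j,u_k^j\rangle>0$. Choose $v$ with $\langle\bar E^Tw,v\rangle=2$. Discarding finitely many chains and shortening the others, we obtain $N_j\ge1$ and

$$\langle a_k^j,v\rangle<1\quad(k<N_j),\qquad\langle a^j_{N_j},v\rangle\ge1. \tag{11}$$

With $\mu=1/(2K_0r)$, we have $\mu\|a_k^j\|\le1/2$ throughout.

For each chain, omitting the index $j$, define backwards

$$x_N=-v,\qquad x_k=x_{k+1}+\rho_ku_k,\qquad t_k=\rho_k\langle a_k,u_k\rangle.$$

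Take $\rho_k>0$ so large that $\|x_{k+1}\|\le\mu t_k/3$ and, for $k<N-1$, $t_k\ge2t_{k+1}$. Then multiply all the $x_k^j$ and $t_k^j$ of the $j$th chain by a positive factor, chosen successively so that $\|x_0^j\|\le1/j$ and $t_0^{j+1}\le t^j_{N_j-1}/2$. The numbers $t_k^j$ now form one sequence, each term being at most half of the preceding one.

Define $\gamma:\mathbb R\to\mathbb R^n$ by $\gamma(t_k^j)=x_{k+1}^j$, affinely between consecutive nodes, as a constant beyond the largest node, and by $\gamma(t)=-tv$ for $t\le0$. Between consecutive nodes $t'<t$, its slope is at most $\mu(t+t')/(3(t-t'))\le\mu$. Hence $\gamma$ is Lipschitz, with constant $\mu$ on $[0,\infty)$. Put

$$F(x):=\{y-Ax\mid y\in\mathbb R^m,\ \gamma(w^Ty)=x\}.$$

This multifunction has closed graph, and $(f+F)^{-1}(y)=\gamma(w^Ty)$.

At $(x_k,B_k)$, subproblem (2) reads $y=\gamma(\langle a_k,x_k-y\rangle)$. Equivalently, $y=\gamma(t)$, where

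$$\chi_k(t):=t+\langle a_k,\gamma(t)\rangle=\langle a_k,x_k\rangle.$$

The function $\chi_k$ is strictly increasing on $[0,\infty)$, and it equals $(1-\langle a_k,v\rangle)t$ for $t\le0$.

For $k<N$, (11) shows that $\chi_k$ is strictly increasing on $\mathbb R$, and $t_k$ solves the equation. So $x_{k+1}$ is the only solution of (2), and Step 3 produces $B_{k+1}$. The algorithm does not stop at $x_k$, because $\langle a_k,x_k\rangle=\chi_k(t_k)>0$. For $k=N$ we have $\chi_N\ge0$ everywhere, whereas $\langle a_N,x_N\rangle<0$. This subproblem has no solution. $\square$

### 4.2 An inner product at each matrix

**Lemma 4.2.** *Let $n\ge3$, and let $U$ be stable at every point of $\mathcal U$. There is a smooth map $M$ from $\mathcal U$ to the symmetric positive definite matrices such that*

$$c_0(B,s)=\frac{M(B)s}{s^TM(B)s}. \tag{12}$$

*This identity determines each $M(B)$ up to a positive factor.*

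*Proof.* Fix $A\in\mathcal U$. Write $c_u=c_0(A,u)$ and $\Pi_u=I-uc_u^T$, which is a projection with kernel $\mathbb Ru$. Let $\mathcal S$ consist of $I$ and all finite products of these projections.

The smooth map $B\mapsto U(B,u,Au)$ fixes $A$, and its derivative there is $E\mapsto E\Pi_u$. Thus, for each $\Pi\in\mathcal S$, some composition of these maps has derivative $E\mapsto E\Pi$. A fixed point of a smooth map is unstable if the derivative has an eigenvalue of modulus greater than one. Hence every $\Pi\in\mathcal S$ has spectral radius at most one, and $|\operatorname{tr}\Pi|\le n$. It follows that

$$|c_u^Tv|\,|c_v^T\Pi u|=\big|\operatorname{tr}\big(\Pi(I-\Pi_u)(I-\Pi_v)\big)\big|\le4n.$$

For fixed $v\ne0$ we have $c_u^Tv\ne0$ for all $u$ near $v$, and these $u$ span $\mathbb R^n$. So $\{c_v^T\Pi\mid\Pi\in\mathcal S\}$ is bounded. The vectors $c_v$ also span $\mathbb R^n$, because $c_v^Tv=1$ for every $v\ne0$. Therefore $\mathcal S$ is bounded.

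Each $\Pi_u$ has norm one for the norm $|x|:=\sup_{\Pi\in\mathcal S}\|\Pi x\|$. By Theorem 2.3, $|x|^2=x^TM(A)x$ for a positive definite matrix $M(A)$. Projections of norm one in an inner product space are orthogonal, which gives (12) at $A$.

Finally, (12) says that $2c_0(B,s)=\nabla_s\log(s^TM(B)s)$. Fix $s_0\ne0$ and normalize $s_0^TM(B)s_0=1$. Integration along a fixed path from $s_0$ to $s$ in $\mathbb R^n\setminus\{0\}$ shows that $s^TM(B)s$ is determined by $c_0$ and is smooth in $B$. Polarization completes the proof. $\square$

### 4.3 Slowly rotating steps

Lemma 4.2 says nothing about how $M(B)$ varies with $B$. To find this out, we use chains whose directions change slowly.

**Lemma 4.3.** *Let $s:[0,T]\to\mathbb R^n\setminus\{0\}$ be continuous and piecewise smooth. Let $B(t)\in\mathcal U$ solve*

$$\dot B=-(B-A)\dot s\;c_0(B,s)^T, \tag{13}$$

*with $(B(0)-A)s(0)=0$. Then $(B(t)-A)s(t)=0$ for all $t$, and there are $A$-chains from $B(0)$ that end arbitrarily close to $B(T)$.*

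*Proof.* The derivative of $(B-A)s$ is zero, because $c_0^Ts=1$. Take a partition $\{t_k\}$ of $[0,T]$ containing the corners of $s$, with increments $\eta_k=t_{k+1}-t_k$. Starting from $B_0=B(0)$, use the directions $u_k=s(t_{k+1})$. The secant equation gives $(B_k-A)s(t_k)=0$. Therefore, while $B_k$ stays in a compact neighborhood of the trajectory in $\mathcal U$,

$$(B_k-A)u_k=\eta_k(B_k-A)\dot s(t_k)+O(\eta_k^2).$$

In particular, for a fine partition, $c(B_k,u_k,Au_k)$ is defined and equals $c_0(B_k,s(t_k))+O(\eta_k)$. The chain is thus Euler's scheme for (13), perturbed by $O(\eta_k^2)$ at each step. By the discrete Gronwall inequality, it stays in that neighborhood and converges to the trajectory as the mesh tends to zero. $\square$

The next lemma is the central step. We write $M'(A)[E]$ for the derivative of $M$ at $A$ in the direction $E$.

**Lemma 4.4.** *Let $n\ge4$, $m\ge2$, and let $U$ and $M$ be as in Lemma 4.2. For all $A\in\mathcal U$, $w\in\mathbb R^m$ and $\xi\in\mathbb R^n\setminus\{0\}$, the bilinear form $M'(A)[w\xi^T]$ is a scalar multiple of $M(A)$ on the hyperplane $\xi^\perp$.*

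*Proof.* Let $v_1,v_2,v_3,x$ be any four vectors that are orthonormal for $M(A)$. Consider the spaces of matrices

$$\mathcal F:=\{E\mid Ev_1=Ev_2=Ev_3=0\}\ \subset\ \mathcal L:=\{E\mid Ev_3=0\}.$$

*Step 1: a loop that reverses the error.* For $P\in A+\mathcal F$ near $A$, let $h_3,h_2,h_1$ be obtained from $v_3,v_2,v_1$, in this order, by Gram–Schmidt orthonormalization for $M(P)$. They depend smoothly on $P$, and $h_3$ is a positive multiple of $v_3$. Write $h^\flat:=h^TM(P)$. Define a closed curve by

$$s(t)=\begin{cases}\cos t\;h_3+\sin t\;h_1,&0\le t\le\pi,\\ \cos t\;h_3-\sin t\;h_2,&\pi\le t\le2\pi.\end{cases}$$

Let $\Psi_P$ be the time-$2\pi$ map of (13) for this curve. The points of $A+\mathcal F$ near $A$ are equilibria of (13). Hence $\Psi_P(B)$ is defined and smooth in $(P,B)$ near $(A,A)$, and $\Psi_P$ fixes those points. By Lemma 4.3, it maps a neighborhood of $A$ in $A+\mathcal L$ into $A+\mathcal L$. For $E\in\mathcal L$, write

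$$\Psi_P(P+E)=P+R_PE+q_P(E)+O(\|E\|^3),$$

where $R_P:\mathcal L\to\mathcal L$ is linear and $q_P:\mathcal L\to\mathcal L$ is quadratic. The remainder is uniform for $P$ near $A$.

The operator $R_P$ is the time-$2\pi$ map of the linearized equation $\dot E=-(E\dot s)s^\flat$. It is the identity on $\mathcal F$. A complement of $\mathcal F$ in $\mathcal L$ is formed by the matrices

$$H(P,\mathbf w):=w_1h_1^\flat+w_2h_2^\flat,\qquad\mathbf w=(w_1,w_2)\in\mathbb R^m\times\mathbb R^m.$$

Since $\ddot s=-s$ on each arc, the linearized solution starting at $H(P,\mathbf w)$ is

$$E(t)=\begin{cases}w_1\dot s^\flat+w_2h_2^\flat,&0\le t\le\pi,\\-w_1h_1^\flat+w_2\dot s^\flat,&\pi\le t\le2\pi.\end{cases} \tag{14}$$

Thus $R_PH(P,\mathbf w)=-H(P,\mathbf w)$, and $I+R_P$ maps $\mathcal L$ into $\mathcal F$. Traversing the loop twice, and using that $q_P$ is even, we get

$$\Psi_P^2\big(P+H(P,\mathbf w)\big)=P+\Theta(P,\mathbf w)+H(P,\mathbf w)+O(\|\mathbf w\|^3), \tag{15}$$

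where

$$\Theta(P,\mathbf w):=(I+R_P)\,q_P(H(P,\mathbf w))\in\mathcal F.$$

The map $\Theta$ is smooth in $P$ and quadratic in $\mathbf w$.

*Step 2: stability forces $\Theta(A,\cdot)=0$.* By the inverse function theorem, $(P,\mathbf w)\mapsto P+H(P,\mathbf w)$ is a system of smooth coordinates on $A+\mathcal L$ near $A$. Moreover, $H(P+\Theta,\mathbf w)=H(P,\mathbf w)+O(\|\mathbf w\|^3)$. In these coordinates, (15) is the transformation

$$P\mapsto P+\Theta(P,\mathbf w)+O(\|\mathbf w\|^3),\qquad\mathbf w\mapsto\mathbf w+O(\|\mathbf w\|^3). \tag{16}$$

Suppose that $\bar\Theta:=\Theta(A,\bar{\mathbf w})\ne0$. Start at $(A,\epsilon\bar{\mathbf w})$ and apply (16) $\lfloor\tau/\epsilon^2\rfloor$ times, always using the loop of the current $P$. While $(P,\mathbf w/\epsilon)$ stays in a fixed neighborhood of $(A,\bar{\mathbf w})$, each application moves it by $O(\epsilon^2)$. For small $\tau$ it therefore stays within $O(\tau)$ of $(A,\bar{\mathbf w})$. Each increment of $P$ is then $\epsilon^2(\bar\Theta+O(\tau+\epsilon))$, and the final matrix is

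$$A+\tau\bar\Theta+O(\tau^2+\epsilon).$$

The loops all begin and end on the ray through $v_3$. Equation (13) does not change when $s$ is multiplied by a constant, so they can be joined into one continuous curve. Fix a small $\tau>0$ and let $\epsilon\to0$. Lemma 4.3 gives $A$-chains that start arbitrarily close to $A$ and end at distance at least $\tau\|\bar\Theta\|/2$ from it. This contradicts stability.

*Step 3: computation of the drift.* Take $P=A$, so that $h_i=v_i$. Since $s^\flat x=0$, the linearized flow leaves $Ex$ unchanged. Hence $\Theta(A,\mathbf w)x=2q_A(H(A,\mathbf w))x$. By (13),

$$\dot Bx=-(B-A)\dot s\;\frac{x^TM(B)s}{s^TM(B)s}.$$

Here $x^TM(A)s=0$ and $s^TM(A)s=1$. Collecting the terms of second order, Step 2 yields

$$\int_0^{2\pi}\big(x^TM'(A)[E(t)]\,s(t)\big)\,E(t)\dot s(t)\,dt=0,$$

with $E(t)$ given by (14).

Put $\Lambda_w(h,h'):=x^TM'(A)[wh^\flat]h'$. On the first arc, $E\dot s=w_1$ and $\int s\,dt=2v_1$. On the second, $E\dot s=w_2$ and $\int s\,dt=2v_2$. The integral above vanishes for all $(w_1,w_2)$, so its part that is bilinear in $w_1$ and $w_2$ vanishes as well:

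$$2\Lambda_{w_2}(v_2,v_1)\,w_1-2\Lambda_{w_1}(v_1,v_2)\,w_2=0.$$

Given $w_1=w\ne0$, choose $w_2$ independent of $w$, which is possible since $m\ge2$. We conclude that

$$x^TM'(A)[wv_1^\flat]\,v_2=0.$$

Now take $v_1$ parallel to $M(A)^{-1}\xi$. Then $v_2,x$ can be any $M(A)$-orthonormal pair in $\xi^\perp$, because $n\ge4$ leaves room for $v_3$. A symmetric bilinear form that vanishes on all orthogonal pairs is a multiple of the inner product. $\square$

### 4.4 Construction of the quadratic form

**Lemma 4.5.** *Let $n\ge3$. Suppose that a smooth positive definite map $M$ on $\mathcal U$ satisfies the conclusion of Lemma 4.4. There is a symmetric matrix $Q$, unique up to a positive factor, such that $M(B)$ is a positive multiple of $M_Q(B)$ for every $B\in\mathcal U$.*

*Proof.* Let $e_i$ be the coordinate vectors and $b_i=Be_i$. We first work on a set $\mathcal V\subset\mathcal U$ that is a product of open balls, one for each column $b_i$. For $s\ne0$ put

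$$\phi_s(B):=\log(s^TM(B)s),\qquad\mathcal L_s:=\{E\mid Es=0\}.$$

If $\xi\perp s,s'$, the hypothesis says that $\phi_s$ and $\phi_{s'}$ have the same derivative in the direction $w\xi^T$. Such directions span $\mathcal L_s\cap\mathcal L_{s'}$. As $\mathcal V$ is convex, $\phi_s-\phi_{s'}$ depends on $B$ only through $(Bs,Bs')$.

The left-hand side of

$$\phi_{e_1}-\phi_{e_2}=(\phi_{e_1}-\phi_{e_3})-(\phi_{e_2}-\phi_{e_3})$$

does not depend on $b_3$. Freezing $b_3$, we find smooth functions $\alpha_1,\alpha_2$ with $\phi_{e_1}-\phi_{e_2}=\alpha_1(b_1)-\alpha_2(b_2)$. Multiply $M$ by $\exp(\alpha_1(b_1)-\phi_{e_1})$. This preserves all differences $\phi_s-\phi_{s'}$, and now $\phi_{e_1}=\alpha_1(b_1)$ and $\phi_{e_2}=\alpha_2(b_2)$.

Consequently, the derivative of $\phi_s$ vanishes on $\mathcal L_s\cap\mathcal L_{e_1}$ and on $\mathcal L_s\cap\mathcal L_{e_2}$. If $s,e_1,e_2$ are independent, these two spaces span $\mathcal L_s$. By continuity, the derivative of $\phi_s$ vanishes on $\mathcal L_s$ for every $s\ne0$. So

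$$\varphi(s,Bs):=s^TM(B)s$$

is a well-defined function on $\mathcal O:=\{(s,Bs)\mid s\ne0,\ B\in\mathcal V\}$. The map $(s,B)\mapsto(s,Bs)$ is a submersion with connected domain. Hence $\mathcal O$ is open and connected, and $\varphi$ is smooth.

Fix $p=(s,Bs)\in\mathcal O$. Consider the vectors $p'=(s',B's')$ with $s'\notin\mathbb Rs$, $B'\in\mathcal V$ and $B's=Bs$. They form a nonempty open set. For each of them,

$$\varphi(p+tp')=(s+ts')^TM(B')(s+ts')$$

is quadratic in $t$. The cubic form $\varphi'''(p)$ thus vanishes on an open set, so it is zero. Therefore $\varphi$ is a polynomial of degree at most two. Being homogeneous of degree two, it has the form $\varphi(p)=p^TQp$. This says that the rescaled $M$ equals $M_Q$ on $\mathcal V$.

For uniqueness, suppose that $M_Q(B)=\kappa(B)M_{Q'}(B)$ on such a product of balls, with both matrices positive definite. The $(1,1)$ entries show that $\kappa$ depends only on $b_1$. The $(2,2)$ entries show that it depends only on $b_2$. So $\kappa$ is constant, and $Q=\kappa Q'$ because the two quadratic forms agree on the open set $\mathcal O$. The local matrices $Q$, normalized by $\|Q\|=1$, therefore agree on overlaps. Since $\mathcal U$ is connected, they all coincide. $\square$

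*Proof of Theorem 3.1.* Proposition 4.1 gives (i)$\Rightarrow$(ii). Lemmas 4.2, 4.4 and 4.5 give (ii)$\Rightarrow$(iii) and the uniqueness of $Q$. Propositions 3.2 and 3.3 show that (iii) implies (iv) and (v). Under (iv), $\psi$ does not increase along $A$-chains starting near $A$, so (ii) holds. Finally, (i) is a special case of (v). $\square$

## 5 The inexact quasi-Newton approach

Proposition 4.1 uses a specially built multifunction. When the subproblems are solved inexactly, as in the second algorithm of [2], ordinary linear systems already detect the same condition.

Let $m=n$, let $A$ be invertible, and consider the equation $Ax=0$. With $s_k=x_{k+1}-x_k$, and as long as $x_k\ne0$, the inexact method is

$$\|Ax_k+B_ks_k\|\le\eta\|Ax_k\|,\qquad B_{k+1}=U(B_k,s_k,As_k). \tag{17}$$

The inexact Newton method converges locally with any factor $t\in(\eta,1)$ in the norm $\|A\cdot\|$; see [10]. We determine which updates retain this property.

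**Theorem 5.1.** *Let $m=n\ge4$, let $\mathcal U$ consist of invertible matrices, and let $U$ be a smooth rank-one update on $\mathcal U$. The statements of Theorem 3.1 are equivalent to the following one.*

*(vi) For all $A\in\mathcal U$ and $0<\eta<t<1$, every run of (17) with $B_0$ sufficiently close to $A$ satisfies $\|Ax_{k+1}\|\le t\|Ax_k\|$ at every step.*

*Proof.* Put $\Gamma_k=(B_k-A)A^{-1}$. The residual in (17) equals $Ax_{k+1}+\Gamma_kAs_k$, so

$$(1-\|\Gamma_k\|)\|Ax_{k+1}\|\le(\eta+\|\Gamma_k\|)\|Ax_k\|.$$

Thus stability implies (vi).

Suppose now that $U$ is not stable at $A$. By Remark 2.6, for a fixed small $\eta>0$ there are $A$-chains starting arbitrarily close to $A$ such that

$$\|\Gamma_k\|<\eta\quad(k<N),\qquad\gamma:=\|\Gamma_N\|\ge\eta,\qquad\beta:=\gamma+\tfrac45\eta<\tfrac15.$$

Choose a unit vector $y$ with $\|\Gamma_Ny\|=\gamma$, and define $x_{N+1}$ and $x_N$ by

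$$Ax_{N+1}=-(\beta/\gamma)\Gamma_Ny,\qquad Ax_N=Ax_{N+1}-y.$$

Then $4/5<\|Ax_N\|<6/5$, and the residual at step $N$ has norm $4\eta/5$. This step satisfies the inequality in (17), yet

$$\|Ax_{N+1}\|=\beta\ge\tfrac95\eta>\tfrac32\eta\,\|Ax_N\|.$$

For $k=N-1,\dots,0$, put $x_k=x_{k+1}+\rho_ku_k$, where the $u_k$ are the directions of the chain. As $\rho_k\to\infty$, the relative residual at step $k$ tends to $\|\Gamma_kAu_k\|/\|Au_k\|<\eta$. Large values of $\rho_k$ therefore give a run of (17), and (vi) fails for $t=3\eta/2$. $\square$

## 6 Broyden's two updates and some examples

It is natural to ask that multiplying $f$, $F$ and $B_0$ by a positive constant should not change the iterates. This requirement reduces the classification to two cases.

**Corollary 6.1.** *Let $m=n\ge4$, and let $U$ be a smooth rank-one update on $\mathcal U=\{B\mid\det B>0\}$. Assume that $c(\tau B,s,\tau z)=c(B,s,z)$ for all $\tau>0$. The statements of Theorem 3.1 hold if and only if there is a symmetric positive definite matrix $S$ such that*

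$$c_0(B,s)\equiv\frac{Ss}{s^TSs}\qquad\text{or}\qquad c_0(B,s)\equiv\frac{B^TSBs}{s^TB^TSBs}.$$

*These are the principal parts of Broyden's good and bad updates with weight $S$.*

*Proof.* Both expressions have the form (7). Conversely, let $Q$ satisfy (iii). By the invariance, the matrix with blocks $Q_{11}$, $2Q_{12}$, $4Q_{22}$ also satisfies (iii), so it is a multiple of $Q$. Hence exactly one of the three blocks is nonzero.

Every pair of nonzero vectors $s,z$ satisfies $z=Bs$ for some $B\in\mathcal U$. So the quadratic form $Q$ is positive at all such pairs $(s,z)$. This excludes the form $2s^TQ_{12}z$, which is odd in $z$. In the other two cases, it shows that the nonzero block is positive definite. $\square$

**Example 6.2.** The choice of $c$ parallel to $s+B^Tz$ corresponds to $Q=I$. It satisfies (v) with $\mathcal U=\mathbb R^{m\times n}$. In contrast, let $m=n\ge4$ and take the arithmetic mean of the good and bad updates,

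$$c=\frac12\left(\frac{s}{s^Ts}+\frac{B^Tz}{z^TBs}\right).$$

It satisfies the hypotheses of Corollary 6.1. Its value at $B=I$ would force $S$ to be a multiple of $I$, but its principal part is neither of the two unweighted ones. So the mean of these two superlinearly convergent updates fails to be locally convergent on some strongly regular problem.

**Example 6.3.** Let $m=n\ge4$. Scale the variables by the column norms of the current matrix and then apply the good update. This makes $c$ parallel to $\operatorname{diag}(B^TB)s$. Each single correction is a least-change update in a weighted norm, and (12) holds. Nevertheless, the argument of Example 6.2 shows that (i) fails. With a fixed scaling, (v) holds.

**Remark 6.4.** The assumption $m\ge2$ in Theorem 3.1 is needed. For $m=1$, take $c=M(B)s/(s^TM(B)s)$ with $M=(\nabla^2\phi)^{-1}$ and $\phi(B)=\sum_i e^{b_i}$. Let

$$D(B)=\phi(A)-\phi(B)-\langle\nabla\phi(B),A-B\rangle.$$

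By Taylor's formula, an update with $z=As$ changes $D$ by

$$-\big(\tfrac12+O(\|B-A\|)\big)\frac{|(B-A)s|^2}{s^TM(B)s}.$$

So (ii) holds. However, (iii) fails, because $M_{11}/M_{22}=e^{b_2-b_1}$ is not a rational function.

## 7 Conclusions

For $n\ge4$ and $m\ge2$, we have found all smooth rank-one secant updates that are locally convergent for strongly regular generalized equations over a connected open set of Jacobians. Within this class, both questions from [2] are settled. The available updates are those of the family (5), together with their second-order perturbations. Bounded deterioration, in the form (iv), is necessary as well as sufficient, and it always comes with superlinear convergence.

Several cases lie outside the theorem. Our necessity proofs use either a general multifunction or inexact steps, so we do not claim the same classification for exact steps with $F\equiv\{0\}$. We have not treated nonsmooth formulas, formulas with longer memory, corrections of higher rank, or updates intended only for symmetric Jacobians. Finally, $n\ge4$ is used only in Lemma 4.4, and we do not know whether the classification holds for $n=3$.
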